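# Lagrange Multipliers for Products of Constraints: Linearly Many Suffice for Degenerate Problems in a Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study problems with $m$ inequality constraints in $\mathbb R^n$ at points where no constraint qualification is assumed. Our multipliers are sums of squares of polynomials, attached to products of perturbed Taylor polynomials of the constraints. For $C^p$ data and even $p$, they give necessary and sufficient optimality conditions of order $p$ that differ in the sign of a small parameter. Classical real algebra yields such conditions with all $2^m$ products. We determine exactly which families of products work for all problems when $p>n+2$: viewed as a subset of $\mathbb F_2^m$, the family must meet every affine subspace of codimension at most $n$. Consequently, $n2^n(m+1)+1$ products, chosen independently of the problem, suffice. For $m\ge n$ and $p>n+2$, every such choice needs at least $2^{n-1}(m-n+2)$ products. The proof identifies the sign patterns of semiorderings of $\mathbb R(x_1,\dots,x_n)$ with parity decision trees of depth $n$. It also shows that the Krivine–Stengle and Schmüdgen theorems hold with products of at most $n$ constraints.

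**Keywords** Degenerate problems · Optimality conditions · Lagrange multipliers · Positivstellensatz · Blocking sets

**Mathematics Subject Classification** 90C46 · 90C30 · 14P10 · 12D15

## 1 Introduction

This paper concerns multiplier rules for problems with $m$ inequality constraints in $n$ variables when no constraint qualification is available. The Karush–Kuhn–Tucker (KKT) Theorem attaches one multiplier to each constraint. When it fails, a natural remedy is to add redundant constraints and give them multipliers too. Brezhneva and Tret'yakov [1, Sect. 5] do this at order $p=2$. They add nonnegative combinations of the constraints whose gradients vanish, and they obtain a generalized KKT condition under a second-order regularity assumption. They leave open how to proceed for $p>2$ and for other classes of problems.

We ask which redundant constraints allow a Lagrange function with polynomial multipliers to establish optimality at every order, with no regularity assumption. Nonnegative combinations are not enough, even with polynomial coefficients (Example 6.1), and iterating them produces nothing new. At the other extreme, all $2^m$ products of the constraints are enough, by the theory of Artin, Krivine [4], and Stengle [5]. In the related theorem of Schmüdgen [6], Jacobi and Prestel [8] reduced the number of products to $2^{m-1}+1$.

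Our main result classifies the families of products that work. Identify a product with its exponent vector in $\mathbb F_2^m$. For even $p>n+2$, a family gives optimality conditions of order $p$ for all $C^p$ problems in $\mathbb R^n$ if and only if it meets every affine subspace of codimension at most $n$ (Theorems 4.1 and 4.2). Such families exist with $O(n2^nm)$ members. Thus, in a fixed dimension, the number of multipliers remains linear in $m$, as in the KKT Theorem, however degenerate the problem is.

Section 2 states the multiplier rule. Section 3 describes the possible signs of products in terms of parity decision trees. Section 4 contains the optimality conditions and the classification. Section 5 gives global results for polynomial problems, including an exact dimension threshold for a rule of Fritz John type. Examples, a comparison with earlier work, and conclusions follow in Sects. 6–8.

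## 2 Formulation of the Problem

Let $n,m\ge1$, and consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$

We examine a feasible point, normalized so that $\bar x=0$ and $f(0)=0$. We say that (1) has *growth of order $p$* if, for some $c>0$ and all $x$ near $0$,

$$\max\{f(x),g_1(x),\dots,g_m(x)\}\ge c\|x\|^p. \tag{2}$$

This implies that $0$ is a strict local minimizer. Conversely, for analytic data, every strict local minimizer satisfies (2) for some $p$, by the Łojasiewicz inequality [14].

**Notation:** The norm is Euclidean, $T_p$ denotes the Taylor polynomial of order $p$ at $0$, and $\Sigma$ is the set of sums of squares in $\mathbb R[x]$. Subsets $I\subseteq\{1,\dots,m\}$ are identified with vectors of $\mathbb F_2^m$. We write $u_I=\prod_{i\in I}u_i$, with $u_\emptyset=1$. A *family* is a set $\mathcal I\subseteq\mathbb F_2^m$ containing $\emptyset$. Affine subspaces are nonempty.

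For even $p\ge2$ and $\varepsilon\in\mathbb R$, define the polynomials

$$f^\varepsilon=T_pf-\varepsilon\|x\|^p,\qquad u_i^\varepsilon=\varepsilon\|x\|^p-T_pg_i .$$

**Definition 2.1** The *multiplier rule* $R(\mathcal I,p,\varepsilon)$ holds if there exist a number $C\ge0$ and multipliers $\mu\in\Sigma\setminus\{0\}$ and $\lambda_I\in\Sigma$ such that

$$\mu\,\bigl(f^\varepsilon+C\|x\|^{p+2}\bigr)=\sum_{I\in\mathcal I}\lambda_I\,u_I^\varepsilon . \tag{3}$$

Moving the terms with $I\ne\emptyset$ to the left, (3) says that a generalized Lagrange function equals the sum of squares $\lambda_\emptyset$. The term with $C$ only localizes the condition. The ordinary Lagrange function corresponds to the family consisting of $\emptyset$ and the singletons.

**Definition 2.2** A family is *$n$-blocking* if it meets every affine subspace of $\mathbb F_2^m$ of codimension at most $n$.

We use four standard facts about a field $F\supseteq\mathbb R$; see [9, 12, 13].

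- **(F1)** (Artin) Let $u_1,\dots,u_m\in F^\times$. If $h\in F$ is nonnegative in every ordering of $F$ that makes all $u_i$ positive, then $h=\sum_{I\in\mathbb F_2^m}s_Iu_I$ with sums of squares $s_I\in F$. This includes the case when there is no such ordering.
- **(F2)** (Tarski) A finite system of real polynomial equations and inequalities that is solvable in an ordered extension of $\mathbb R$ is solvable in $\mathbb R$.
- **(F3)** If a valuation of $F$ is trivial on $\mathbb R$, the rational rank of its value group plus the transcendence degree of its residue field is at most the transcendence degree of $F$. All transcendence degrees are taken over $\mathbb R$.
- **(F4)** (Baer–Krull) Consider a valuation of $F$ with value group $\Gamma$, and elements of $F$ whose values are linearly independent in $\Gamma/2\Gamma$. Every ordering of the residue field lifts to an ordering of $F$ that makes these elements positive and gives each unit the sign of its residue.

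## 3 Signs of Products in a Function Field

### 3.1 Sign Functions and Parity Decision Trees

A *sign function* on a field $F\supseteq\mathbb R$ is a map $\sigma:F^\times\to\{\pm1\}$ such that, for all $a,b\in F^\times$,

$$\sigma(-a)=-\sigma(a),\qquad \sigma(ab^2)=\sigma(a),\qquad \sigma(a)=\sigma(b)=1\ \Rightarrow\ \sigma(a+b)=1.$$

Up to an overall sign, this is a semiordering in the sense of [10]. It need not be multiplicative.

A *parity decision tree* evaluates a function $\varphi:\mathbb F_2^m\to\{\pm1\}$ by querying linear functionals of the input. Each query may depend on the earlier answers. We say that $\varphi$ has *depth at most $n$* if some tree uses at most $n$ queries on every input. The inputs reaching a given leaf then form an affine subspace of codimension at most $n$. A *character* is a function $(-1)^\ell$ with $\ell$ linear.

The next theorem is the basis of the paper.

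**Theorem 3.1** *Let $n\ge1$, and let $F\supseteq\mathbb R$ have transcendence degree at most $n$. Let $\sigma$ be a sign function on $F$, let $u_1,\dots,u_m\in F^\times$, and put $\varphi(I)=\sigma(u_I)$.*

*(a) The function $\varphi$ has depth at most $n$.*

*(b) If $\sum_I\varphi(I)\ne0$, then some ordering of $F$ makes all $u_i$ positive.*

*(c) Conversely, every function of depth at most $n$ arises in this way with $F=\mathbb R(x_1,\dots,x_n)$.*

The proof uses a lemma that is essentially due to Prestel [10]. We include its proof for completeness.

**Lemma 3.1** *Let $F\ne\mathbb R$ have finite transcendence degree and a sign function $\sigma$. Then $F$ has a nontrivial valuation $w$, trivial on $\mathbb R$, such that $\sigma(b(1+e))=\sigma(b)$ whenever $b\ne0$ and $w(e)>0$.*

*Proof* Replacing $\sigma$ by $-\sigma$ if necessary, assume that $\sigma(1)=1$. Write $a\succ b$ when $a\ne b$ and $\sigma(a-b)=1$. This makes $F$ a totally ordered real vector space, and multiplication by a nonzero square preserves the order. If $a\succ0$, then $1/a=a/a^2\succ0$. Hence

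$$a,b\succ0\quad\Rightarrow\quad \frac{ab}{a+b}=\Bigl(\frac1a+\frac1b\Bigr)^{-1}\succ0. \tag{4}$$

Let $\delta>0$ be real. Applying (4) to the pairs $(\delta-a,\delta+a)$, $(\delta,a-\delta)$, and $(a,1-a)$ gives, respectively,

$$-\delta\prec a\prec\delta\Rightarrow a^2\prec\delta^2,\qquad a\succ\delta\Rightarrow 0\prec\tfrac1a\prec\tfrac1\delta,\qquad 0\prec a\prec1\Rightarrow\tfrac1a\succ1. \tag{5}$$

Let $O$ consist of the elements lying between two real numbers. Let $\mathfrak m$ consist of those lying between $-\delta$ and $\delta$ for every real $\delta>0$. Completeness of $\mathbb R$ gives $O=\mathbb R\oplus\mathfrak m$. By (5), the vector space $\mathfrak m$ is closed under squares, and hence under products. Also, $a\notin\mathfrak m$ implies $1/a\in O$. Thus $O$ is a valuation ring with maximal ideal $\mathfrak m$.

Let $v:F^\times\to G$ be its valuation. It is nontrivial because $F\neq\mathbb R$. By (F3), $G$ has finite rational rank, so it has a largest proper convex subgroup $\Delta$. Let $w$ be $v$ modulo $\Delta$. If $e\ne0$ and $w(e)>0$, then the multiples of $v(e)$ are cofinal in $G$.

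It suffices to treat $b\succ0$ and $e\neq 0$. Choose a power $t$ of $e$ with $t^2/b\in\mathfrak m$. Then $0\prec t^2/b\prec1$, so $b\succ t^2$ by (5). Truncating the binomial series of $\sqrt{1+e}$ gives, for any $L$, a unit $s\in\mathbb R[e]$ of $O$ such that

$$1+e=s^2(1+e'),\qquad v(e')\ge Lv(e).$$

For large $L$ we have $be'/t^2\in\mathfrak m$, so $be'\succ-t^2$. Therefore $b(1+e')\succ0$, and hence $b(1+e)\succ0$. □

*Proof (Theorem 3.1)* We prove (a) and (b) by induction on the transcendence degree. It is convenient to allow any finite $\mathbb F_2$-vector space $V$ and any homomorphism $u:V\to F^\times/F^{\times2}$, with $\varphi=\sigma\circ u$.

In transcendence degree zero, $F=\mathbb R$, since $\mathbb C$ has no sign function. Then $\pm\varphi$ is a character, so one query suffices. Its sum is nonzero only if all of $u(V)$ is positive.

Otherwise, take $w$ from Lemma 3.1, with value group $\Gamma$ of rational rank $r\ge1$ and residue field $F'$. By (F3), $F'$ has transcendence degree at most $n-r$. Let $K$ be the kernel of the linear map $V\to\Gamma/2\Gamma$ induced by $w\circ u$. Since $\dim\Gamma/2\Gamma\le r$, the codimension of $K$ is at most $r$. For $D\in K$, the class $u(D)$ is represented by a $w$-unit. Taking residues defines a homomorphism $u':K\to F'^\times/F'^{\times2}$.

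Fix $A\in V$ and a representative $b$ of $u(A)$. For a $w$-unit $a$ with residue $\bar a$, put $\sigma_b(\bar a)=\sigma(ba)$. This is well defined by Lemma 3.1. It is a sign function on $F'$: if $\sigma_b(\bar a)=\sigma_b(\bar a')=1$, then $\bar a'\ne-\bar a$, so $a+a'$ is a unit and $\sigma(b(a+a'))=1$. The other two axioms are immediate. Moreover,

$$\varphi(A+D)=\sigma_b(u'(D)),\qquad D\in K. \tag{6}$$

(a) Suppose that $F'\ne\mathbb R$, so that $n-r\ge1$. At most $r$ queries identify the coset of $K$. By (6) and induction, at most $n-r$ further queries evaluate $\varphi$ on that coset.

Suppose that $F'=\mathbb R$. Then (6) reads $\varphi(A+D)=\varphi(A)\chi(D)$, where the character $\chi=\operatorname{sign}u'$ does not depend on $A$. Choose $K_1\supseteq K$ of codimension at most $n-1$ with $\dim K_1/K\le1$. If $K_1=K\oplus\langle B\rangle$, then

$$\varphi(A+\tau B+D)=\varphi(A)\bigl(\varphi(A)\varphi(A+B)\bigr)^\tau\chi(D),\qquad \tau\in\{0,1\},\ D\in K.$$

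Thus, whether or not $K_1=K$, the restriction of $\varphi$ to each coset of $K_1$ is a character up to sign. At most $n-1$ queries identify the coset, and one more evaluates $\varphi$.

(b) The sum of $\varphi$ over some coset of $K$ is nonzero. By (6) and induction, an ordering of $F'$ makes $u'(K)$ positive. By (F4), it lifts to an ordering of $F$ that also makes $u$ positive on a basis of a complement of $K$. This ordering makes all of $u(V)$ positive.

(c) We prove by induction on $n$ that, for any $c\in\mathbb R$, the realization can be chosen so that $\sigma(b(1+e))=\sigma(b)$ whenever $e$ vanishes along $x_n=c$.

For $n=1$, the function $\pm\varphi$ is a character. Take suitable constants $u_i=\pm1$, and let $\pm\sigma$ be the sign immediately to the right of $c$.

For $n>1$, let the first query be $\sum_{i\in I}q_i \bmod 2$, where $q_i\in\{0,1\}$. Its two subtrees compute functions $\varphi_0,\varphi_1$ on $\mathbb F_2^m$ of depth at most $n-1$. For $j=0,1$, realize $\varphi_j$ in $\mathbb R(x_1,\dots,x_{n-1})$ by elements $u_i^{(j)}$ and a sign function $\sigma_j$, using the hyperplane $x_{n-1}=j$. For large $L$, put

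$$z_i=(1-x_{n-1})^Lu_i^{(0)}+x_{n-1}^Lu_i^{(1)}.$$

Then $z_i/u_i^{(j)}-1$ vanishes along $x_{n-1}=j$. Hence $\sigma_j(z_I)=\varphi_j(I)$ for both values of $j$.

If a nonzero rational function $a$ has first Laurent term $a_0(x_n-c)^k$ in the variable $x_n$, define $\sigma(a)=\sigma_{k\bmod2}(a_0)$. This is a sign function, because the first terms of two positive elements cannot cancel. It has the required invariance, and $u_i=(x_n-c)^{q_i}z_i$ gives $\sigma(u_I)=\varphi(I)$. □

### 3.2 Representations with Few Products

**Theorem 3.2** *Let $n\ge1$, let $F\supseteq\mathbb R$ have transcendence degree at most $n$, and let $\mathcal I$ be $n$-blocking. Let $u_1,\dots,u_m\in F^\times$. If $h\in F$ is nonnegative in every ordering that makes all $u_i$ positive, then $h=\sum_{I\in\mathcal I}s_Iu_I$ with sums of squares $s_I\in F$.*

A *quadratic module* of a ring is a subset that contains $1$ and is closed under addition and under multiplication by squares. It is *proper* if it does not contain $-1$. We need a standard separation lemma.

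**Lemma 3.2** *If $M$ is a quadratic module of $F$ and $h\notin M$, then some sign function equals $1$ on $M\setminus\{0\}$ and $-1$ at $h$.*

*Proof* Every element of $F$ is a difference of two squares. Hence a quadratic module containing both $a$ and $-a$, with $a\ne0$, equals $F$. In particular, $M$ is proper.

The module generated by $M$ and $-h$ is also proper. Indeed, $-1=t-sh$, with $t\in M$ and $s$ a sum of squares, would force $s\ne0$ and $h=s(1+t)/s^2\in M$. Extend this module to a maximal proper one, $P$. The same argument shows that $a\notin P$ implies $-a\in P$. Thus $P\setminus\{0\}$ is the positive set of the required sign function. □

*Proof (Theorem 3.2)* Suppose that $h$ is not in the quadratic module generated by $u_I$, $I\in\mathcal I$. Take $\sigma$ from Lemma 3.2. The function $\varphi(I)=\sigma(u_I)$ equals $1$ on $\mathcal I$ and has depth at most $n$. Every leaf of its tree that is reached by some input is reached by a member of $\mathcal I$. Hence $\varphi\equiv1$. By (F1), $h$ is a combination of all the products $u_I$ whose coefficients are sums of squares. Therefore $\sigma(h)=1$, a contradiction. □

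**Corollary 3.1** *Let $u_1,\dots,u_m$ be nonzero polynomials in $n$ variables, and let $\mathcal I$ be $n$-blocking. A polynomial $h$ is nonnegative on $U=\{x: u_i(x)>0,\ i=1,\dots,m\}$ if and only if*

$$\mu h=\sum_{I\in\mathcal I}\lambda_Iu_I\quad\text{for some }\mu\in\Sigma\setminus\{0\},\ \lambda_I\in\Sigma.$$

*Proof* If $h\ge0$ on $U$, apply (F2) and Theorem 3.2 in $\mathbb R(x)$, and multiply by the square of a common denominator. Conversely, the identity gives $h\ge0$ on $U\cap\{\mu\ne0\}$, which is dense in the open set $U$. □

## 4 Optimality Conditions of an Even Order without Constraint Qualifications

### 4.1 When the Multiplier Rule Holds

**Theorem 4.1** *Let $p\ge2$ be even, let $f,g_1,\dots,g_m$ be of class $C^p$ near $0\in\mathbb R^n$, and let $\mathcal I$ be $n$-blocking.*

**Necessary conditions:** *If $0$ is a local minimizer of (1), then $R(\mathcal I,p,-\varepsilon)$ holds for all sufficiently small $\varepsilon>0$.*

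**Sufficient conditions:** *The rule $R(\mathcal I,p,\varepsilon)$ holds for some $\varepsilon>0$ if and only if (1) has growth of order $p$. In that case, $0$ is a strict local minimizer.*

*Proof* For all sufficiently small $\varepsilon>0$, the polynomials $u_i^{\pm\varepsilon}$ are nonzero. Given such an $\varepsilon$, choose $\delta>0$ so that the Taylor remainders of $f$ and all $g_i$ are bounded in absolute value by $\varepsilon\|x\|^p$ for $\|x\|<\delta$. We decrease $\delta$ when needed. Since $\deg f^{\pm\varepsilon}\le p$, there is $C\ge0$ such that

$$f^{\pm\varepsilon}(x)+C\|x\|^{p+2}\ge0\qquad\text{for }\|x\|\ge\delta. \tag{7}$$

*Necessary conditions.* Let $\|x\|<\delta$ and $u_i^{-\varepsilon}(x)>0$ for all $i$. Then $x$ is feasible, so $f(x)\ge0$ and hence $f^{-\varepsilon}(x)\ge0$. Together with (7), this shows that $f^{-\varepsilon}+C\|x\|^{p+2}$ is nonnegative wherever all $u_i^{-\varepsilon}$ are positive. Corollary 3.1 gives the rule.

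*Sufficient conditions.* Assume (2), and take a small $\varepsilon<c/2$. Let $0<\|x\|<\delta$ and $u_i^\varepsilon(x)>0$ for all $i$. Then $g_i(x)<2\varepsilon\|x\|^p<c\|x\|^p$ for all $i$. By (2), $f(x)\ge c\|x\|^p$, so $f^\varepsilon(x)\ge0$. Also $f^\varepsilon(0)=0$. Now (7) and Corollary 3.1 give the rule.

Conversely, assume (3) with some $\varepsilon>0$. By density, $f^\varepsilon+C\|x\|^{p+2}\ge0$ on the open set where all $u_i^\varepsilon$ are positive. On this set, $f(x)\ge\varepsilon\|x\|^p-o(\|x\|^p)$. Outside it, $\max_i g_i(x)\ge\varepsilon\|x\|^p-o(\|x\|^p)$. Hence (2) holds with $c=\varepsilon/2$. □

*Remark 4.1* The gap between the two conditions is an arbitrarily small perturbation of order $p$. The rule $R(\mathcal I,p,-\varepsilon)$ for (1) is exactly $R(\mathcal I,p,\varepsilon)$ for the problem obtained by adding $2\varepsilon\|x\|^p$ to $f$ and to every $g_i$.

**Corollary 4.1** *Let the data be analytic and $\mathcal I$ be $n$-blocking. Then $0$ is a strict local minimizer if and only if $R(\mathcal I,p,\varepsilon)$ holds for some even $p$ and some $\varepsilon>0$.*

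This follows from Theorem 4.1 and the comments after (2).

### 4.2 When the Multiplier Rule Fails

The blocking property cannot be weakened.

**Theorem 4.2** *Suppose that the family $\mathcal I$ is not $n$-blocking. Then there is a problem (1) in $\mathbb R^n$ with $f(x)=x_1$ and polynomial constraints for which the KKT conditions fail at $0$ and, for every even $p>n+2$:*

*(a) the problem has growth of order $p$;*

*(b) the rule $R(\mathcal I,p,\varepsilon)$ fails for every $\varepsilon\in\mathbb R$, even if the multipliers are only required to be polynomials that are nonnegative near $0$, with $\mu\neq0$.*

*Proof* Let $H$ be an affine subspace of codimension at most $n$ that misses $\mathcal I$. It does not contain $\emptyset$. We can therefore write

$$H=\Bigl\{I:\ \sum_{i\in I}a_i=e_1 \text{ in }\mathbb F_2^n\Bigr\},$$

where $a_i\in\{0,1\}^n$ and $e_1=(1,0,\dots,0)$. Let $q$ be the least even integer greater than $n+2$, and put

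$$g_i(x)=\|x\|^q-\|x\|^2x^{a_i}.$$

All the gradients $g_i'(0)$ vanish and $f'(0)\ne0$, so the KKT conditions fail.

(a) Let $0<\|x\|\le1$, and suppose that $g_i(x)<\|x\|^q/2$ for all $i$. Then $x^{a_i}>\|x\|^{q-2}/2$ for all $i$. For $I\in H$, the positive number $\prod_{i\in I}x^{a_i}$ equals $x_1$ times a square. Hence $x_1>0$. Some monomial $x^{a_i}$ contains $x_1$, so $x_1\ge x^{a_i}>\|x\|^q/2$. Thus (2) holds for every $p\ge q$.

(b) Define the *leading term* of a nonzero polynomial as the lexicographically largest of its terms of lowest degree. Leading terms multiply.

If a polynomial is nonnegative near $0$, its lowest homogeneous part is nonnegative everywhere. Taking $|x_1|\gg\dots\gg|x_n|$ with arbitrary signs shows that its leading term has even exponents and a positive coefficient.

The leading term of $u_i^\varepsilon$ is $x_1^2x^{a_i}$. Hence every nonzero summand on the right of (3) has a positive leading coefficient, and its leading exponent is congruent to $\sum_{i\in I}a_i$ modulo $2$. These leading terms cannot cancel. The leading exponent on the left is congruent to $e_1$. Therefore some $I\in\mathcal I$ belongs to $H$, a contradiction. □

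### 4.3 The Number of Multipliers

By Theorems 4.1 and 4.2, counting multipliers is a question about blocking sets. The following estimates use standard arguments; see [15] for finer ones.

**Proposition 4.1**

*(a) The family $\mathcal B_n=\{I:|I|\le n\}$ is $n$-blocking. For $m\ge n$, the family $\mathcal B_{n-1}$ is not.*

*(b) There is an $n$-blocking family with at most $n2^n(m+1)+1$ members.*

*(c) For $m\ge n$, every $n$-blocking family has at least $2^{n-1}(m-n+2)$ members.*

*Proof* (a) A solvable system of $n$ linear equations has a solution with at most $n$ nonzero entries. The affine subspace $\{I:I\supseteq\{1,\dots,n\}\}$ misses $\mathcal B_{n-1}$.

(b) There are $2^{n(m+1)}$ systems of $n$ affine equations over $\mathbb F_2$ in $m$ unknowns. Choose $n2^n(m+1)$ independent uniform points. They miss the solutions of a given solvable system with probability at most $e^{-n(m+1)}$. Thus, with probability at least $1-(2/e)^{n(m+1)}>0$, they miss no such solution set. Add $\emptyset$.

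(c) Fixing $n-1$ coordinates partitions $\mathbb F_2^m$ into $2^{n-1}$ affine subspaces of dimension $m-n+1$. The members of the family in each subspace must affinely span it, since otherwise they would miss one of its hyperplanes. Each subspace therefore contains at least $m-n+2$ members. □

Families of size $2^{O(n)}m$ can also be constructed explicitly. The sample spaces of Naor and Naor [16] with bias less than $2^{-n}$ have this size. Expanding the indicator of an affine subspace in characters shows that they meet every affine subspace of codimension at most $n$.

## 5 Global Conditions for Polynomial Problems

### 5.1 Certificates on the Whole Feasible Set

Corollary 3.1 concerns the strictly feasible set. We now treat the closed set

$$S=\{x\in\mathbb R^n:u_i(x)\ge0,\ i=1,\dots,m\}$$

defined by arbitrary polynomials. We say that the $u_i$ are in *general position* if any $j$ of them have a common complex zero set of dimension at most $n-j$, empty when $j>n$.

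**Theorem 5.1** *Let $\mathcal I=\mathcal B_n$. Alternatively, let the $u_i$ be in general position, and let $\mathcal I$ be any $(n+1)$-blocking family containing the singletons. Put $M=\sum_{I\in\mathcal I}\Sigma\,u_I$, and let $h$ be a polynomial.*

*(a) If $h>0$ on $S$, then $\mu h\in1+M$ for some $\mu\in\Sigma$.*

*(b) If $h\ge0$ on $S$, then $\mu h\in h^{2L}+M$ for some $\mu\in\Sigma$ and $L\ge1$.*

*(c) If $S$ is compact and $h>0$ on $S$, then $h\in M$.*

*Proof* Let $B=\mathbb R[x]$ in (a). In (b), we may assume that $h\ne0$, and we let $B=\mathbb R[x][1/h]$. It suffices to show that the quadratic module of $B$ generated by $M$ and $-h$ contains $-1$; in (b), we then clear denominators.

Suppose that it does not, and extend it to a maximal proper quadratic module $P$. By [9, Sect. 5.1], $P\cup-P=B$, and $\mathfrak p=P\cap-P$ is a prime ideal. Let $F$ be the fraction field of $B/\mathfrak p$. Declaring a nonzero fraction $a/b$ positive when $ab\in P$ defines a sign function $\sigma$ on $F$.

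Let $J$ be the set of indices with $u_i\ne0$ in $F$. Theorem 3.2 applies to these $u_i$ and to the members of $\mathcal I$ contained in $J$. For $\mathcal B_n$, this follows from Proposition 4.1(a). In general position, put $j=m-|J|$. Then $j\le n$, the transcendence degree of $F$ is at most $n-j$, and these members form an $(n+1-j)$-blocking family in $\mathbb F_2^J$.

By (F2), $h$ is nonnegative in every ordering of $F$ that makes $u_i$, $i\in J$, positive. By Theorem 3.2, either $\sigma(h)=1$ or $h=0$ in $F$. Since $-h\in P$, the latter holds. In (b), this is impossible because $h$ is invertible. In (a), (F2) now shows that no such ordering exists. Theorem 3.2 then applies to $-1$ and gives $\sigma(-1)=1$, which is also impossible.

(c) Apply (a) to $R-\|x\|^2$ for a large number $R$. We obtain $t=\mu(R-\|x\|^2)-1\in M$, and the set $\{t\ge0\}$ is compact. Putinar's theorem [7] states that a finitely generated quadratic module containing such an element contains every polynomial that is positive wherever all its generators are nonnegative. Here that set is $S$. □

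Thus $O(m^n)$ products always suffice for fixed $n$, and $O(m)$ suffice in general position. Products of $n$ factors are needed in (b): take $u_i=x_i$, $i=1,\dots,n$, and $h=x_1\cdots x_n$, and compare leading exponents as in Theorem 4.2.

### 5.2 Conditions of Fritz John Type

At a global minimizer of (1), the functions $-f,-g_1,\dots,-g_m$ are nowhere simultaneously positive. A Fritz John rule treats them alike and asks for a nontrivial relation among their products. For $2k+1$ polynomials, we determine exactly when $k$ factors are enough.

**Theorem 5.2** *For integers $n,k\ge1$ and $N=2k+1$, the following are equivalent.*

*(i) Whenever nonzero polynomials $u_1,\dots,u_N$ in $n$ variables are nowhere simultaneously positive, there exist $\lambda_I\in\Sigma$, not all zero, with $\sum_{|I|\le k}\lambda_Iu_I=0$.*

*(ii) The number $2^n$ divides $(2k)!$.*

Let $\nu(k)$ be the number of ones in the binary expansion of $k$. By Legendre's formula, (ii) means that $n\le2k-\nu(k)$. Define $\psi$ on $\mathbb F_2^N$ by $\psi(I)=1$ for $|I|\le k$ and $\psi(I)=-1$ otherwise. The next lemma is due to Saks and Werman [17] for comparisons of two bits, and to Chistopolskaya and Podolskii [18] for general parities.

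**Lemma 5.1** *The function $\psi$ has depth at most $n$ if and only if $n>2k-\nu(k)$.*

*Proof* Start with $N$ groups of one bit each. While two groups have equal size, compare one bit from each. Merge the groups if the bits agree, and discard both otherwise. At the end, the largest remaining group outweighs all the others together, so one more query determines $\psi$. The remaining groups and the discarded pairs of groups partition $N$ into powers of two, so there are at least $\nu(N)$ of them. Hence at most $N-\nu(N)=2k-\nu(k)$ comparisons were made.

Conversely, suppose that $\psi$ has depth at most $n\le N$. The first $n-1$ queries partition $\mathbb F_2^N$ into affine subspaces of dimension at least $N-n+1$, on each of which $\pm\psi$ is a character. Therefore $2^{N-n+1}$ divides

$$\sum_I(-1)^{|I|}\psi(I)=2(-1)^k\binom{2k}{k}.$$

The exponent of $2$ in this number is $1+\nu(k)$. Hence $n\ge N-\nu(k)$. □

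*Proof (Theorem 5.2)* Suppose that (i) fails for some $u_1,\dots,u_N$. Then the products with $|I|\le k$ generate a proper quadratic module of $\mathbb R(x)$. Lemma 3.2 gives a sign function such that $\varphi(I)=\sigma(u_I)$ equals $1$ for $|I|\le k$, that is, on half of $\mathbb F_2^N$. By (F2) and Theorem 3.1(b), $\sum_I\varphi(I)=0$. Hence $\varphi=\psi$. By Theorem 3.1(a) and Lemma 5.1, (ii) fails.

Suppose that (ii) fails. By Lemma 5.1 and Theorem 3.1(c), we can write $\psi(I)=\sigma(u_I)$ with $u_i\in\mathbb R(x)^\times$. Multiplying by squares makes the $u_i$ polynomials. Now replace $u_N$ by $-u_1\cdots u_{N-1}$. For $N\in I$, the new product $u_I$ equals $-u_{I^c}$ times a square, so its sign is still $-\psi(I^c)=\psi(I)$. The new polynomials are nowhere simultaneously positive. All their products with $|I|\le k$ are $\sigma$-positive, which excludes a nontrivial relation. Thus (i) fails. □

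## 6 Examples

*Example 6.1* Products are needed even for one linear and one quadratic constraint. Consider

$$\min_{x\in\mathbb R^2}x_1\quad\text{s.t.}\quad u_1=x_2\ge0,\qquad u_2=x_1x_2-(x_1-x_2)^2\ge0.$$

The feasible set is a sector around the positive diagonal. The origin is the unique minimizer, and the KKT conditions fail there. A certificate as in Corollary 3.1 is

$$x_2^2\,x_1=(x_1-x_2)^2u_1+u_1u_2 .$$

There is no identity $\mu x_1=\lambda_\emptyset+\lambda_1u_1+\lambda_2u_2$ with $\mu\ne0$ and polynomial multipliers that are nonnegative near $0$. Indeed, the lowest homogeneous parts of the summands on the right are nonnegative on the sector, so they cannot cancel. The left side has odd order, and on the right only $\lambda_1u_1$ can have odd order. Thus $\hat\mu x_1=\hat\lambda_1x_2$ for the lowest homogeneous parts $\hat\mu,\hat\lambda_1$. This is impossible at a point with $x_1>0>x_2$ and $\hat\mu>0$.

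*Example 6.2* Let $n=3$ and $m=100$. There are $2^{100}$ products of constraints, of which $166{,}751$ have at most three factors. By Proposition 4.1(b), a single list of at most $2{,}425$ products serves in Theorem 4.1 for all problems of this size and all even $p$. For $p\ge6$, no list of fewer than $396$ products does.

## 7 Comparison with Other Results

The higher-order conditions in [1–3] use numerical multipliers that depend on a direction or a curve, and they require a regularity assumption to obtain a nonzero multiplier for the objective. Theorem 4.1 requires no regularity and only $p$ derivatives. It does not contain those results: its multipliers are polynomials, and it is restricted to finite dimensions. Theorem 4.2 shows that the nonnegative combinations of [1, Sect. 5] cannot by themselves give a general rule of the form (3) when $n,m\ge2$. It does not restrict directional rules.

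The existence of certificates with all $2^m$ products is classical [4–6, 12]. The closest earlier work on reducing their number is that of Jacobi and Prestel [8]; see also [9]. They use semiorderings and valuations to decide when no products are needed on a compact set, and they obtain the general bound $2^{m-1}+1$. We use the same tools, which go back to Prestel [10] and Bröcker [11]. The special case $\mathcal I=\mathcal B_n$ of Theorem 3.2 can also be deduced from the known bound $n$ on the stability index of a function field [11, 12]. To our knowledge, the correspondence with parity decision trees, the classification by blocking sets, the resulting linear bound in $m$, and Theorem 5.2 are new.

Other approaches avoid products through additional assumptions or different multipliers. Putinar [7] assumes an Archimedean quadratic module and strict positivity. Nie [19] obtains finite convergence of the associated hierarchy under linear independence, strict complementarity, and second-order sufficiency. Mai and Magron [20] treat failures of the KKT conditions by passing to singular loci. Dinh and Pham [21] use definable multipliers, which need not be polynomials.

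## 8 Conclusions

For $C^p$ inequality-constrained problems in $\mathbb R^n$ and even $p>n+2$, a family of products supports the multiplier rule (3) for all problems exactly when it is $n$-blocking. In a fixed dimension, the smallest such family has size proportional to the number of constraints. The underlying description of sign functions also shortens the global Positivstellensatz certificates and gives the threshold in Theorem 5.2.

We have bounded the number of multipliers but not their degrees, so no complexity bound for testing optimality is claimed. The bounds in Proposition 4.1 differ by a factor $O(n)$ for $m\ge2n$. The exact number of factors needed in the Fritz John rule, for arbitrary numbers of variables and functions, remains open.

## References

1. Brezhneva, O., Tret'yakov, A.A.: When the Karush–Kuhn–Tucker theorem fails: constraint qualifications and higher-order optimality conditions for degenerate optimization problems. J. Optim. Theory Appl. **174**, 367–387 (2017)
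2. Izmailov, A.F., Solodov, M.V.: Optimality conditions for irregular inequality-constrained problems. SIAM J. Control Optim. **40**, 1280–1295 (2001)
3. Ledzewicz, U., Schättler, H.: High-order approximations and generalized necessary conditions for optimality. SIAM J. Control Optim. **37**, 33–53 (1999)
4. Krivine, J.-L.: Anneaux préordonnés. J. Anal. Math. **12**, 307–326 (1964)
5. Stengle, G.: A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. Math. Ann. **207**, 87–97 (1974)
6. Schmüdgen, K.: The K-moment problem for compact semi-algebraic sets. Math. Ann. **289**, 203–206 (1991)
7. Putinar, M.: Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. **42**, 969–984 (1993)
8. Jacobi, T., Prestel, A.: Distinguished representations of strictly positive polynomials. J. Reine Angew. Math. **532**, 223–235 (2001)
9. Prestel, A., Delzell, C.N.: Positive Polynomials. Springer, Berlin (2001)
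10. Prestel, A.: Quadratische Semi-Ordnungen und quadratische Formen. Math. Z. **133**, 319–342 (1973)
11. Bröcker, L.: Zur Theorie der quadratischen Formen über formal reellen Körpern. Math. Ann. **210**, 233–256 (1974)
12. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
13. Engler, A.J., Prestel, A.: Valued Fields. Springer, Berlin (2005)
14. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
15. Bishnoi, A., D'haeseleer, J., Gijswijt, D., Potukuchi, A.: Blocking sets, minimal codes and trifferent codes. J. Lond. Math. Soc. **109** (2024)
16. Naor, J., Naor, M.: Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. **22**, 838–856 (1993)
17. Saks, M.E., Werman, M.: On computing majority by comparisons. Combinatorica **11**, 383–387 (1991)
18. Chistopolskaya, A., Podolskii, V.V.: Parity decision tree complexity is greater than granularity. arXiv:1810.08668 (2018)
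19. Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. **146**, 97–121 (2014)
20. Mai, N.H.A., Magron, V.: Sums of squares representations on singular loci. arXiv:2303.05081 (2023)
21. Dinh, S.T., Pham, T.S.: Nichtnegativstellensätze for definable functions in o-minimal structures. arXiv:2105.08278 (2021)
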